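# Attainable Reward Distributions in Finite State Markov Decision Processes: Dimension and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal policies for conditional value-at-risk (CVaR) exist in finite discounted Markov decision processes because the attainable distributions of the total reward form a weakly compact set and depend weakly continuously on the policy. We ask how far these properties can be strengthened. For every communicating model, we show that the Hausdorff dimensions of the attainable distributions fill an interval whose end points are entropy growth rates. This interval is a single point only if all policies give the same distribution. With the total reward normalized to lie in $[0,1]$, its length is at least $w^2/(8\log(4/\beta))$, where $\beta$ is the discount factor and $w$ is the least Wasserstein diameter of the attainable set over the initial states. The exponent 2 is sharp. Hence, in a communicating model in which the policy matters at all, a Baire-generic deterministic policy has a singular reward distribution, and setwise continuity fails at every policy. For arbitrary finite models, we characterize compactness and separability of the attainable set in total variation.

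**Keywords:** Markov decision processes, discounted case, conditional value-at-risk, attainable distributions, Hausdorff dimension, entropy, total variation

## 1 Introduction and Notation

Yang [20] treated CVaR minimization in finite Markov decision processes (MDPs) as a problem on the set $\Phi(\nu)$ of attainable distributions of the discounted total reward. That paper shows that $\Phi(\nu)$ is convex and weakly compact and that the distribution is weakly continuous in the policy, and it deduces the existence of optimal policies. Criteria involving densities or discontinuous utilities call for stronger topologies. One might expect a sufficiently noisy model to allow this, by making all attainable distributions smooth.

The theory without control supports this expectation. For fair coin-tossing rewards the distribution is a Bernoulli convolution. It is singular for certain discount factors in $(1/2,1)$ [7], but it has a density for all of them outside a set of dimension zero [19, 18]. For stationary ergodic rewards the distribution is exact dimensional [9]. Under exponential separation its dimension is as large as the entropy permits, as proved by Hochman [10] for independent rewards and by Jordan and Rapaport [12] for ergodic ones. Particular MDPs with singular reward distributions are familiar [2], and without overlaps the link between dimension and entropy is classical [3]. None of this covers general history-dependent policies, whose rewards need not be stationary or separated.

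In this paper, we show that the expectation fails in every communicating model with more than one attainable distribution. We determine the attainable dimensions (Theorem 2.1) and prove a lower bound of sharp order for the length of the interval they fill (Theorem 3.1). No separation or arithmetic condition is needed. We then decide, for every finite model, whether the continuity and compactness of [20] hold in total variation (Theorem 4.1).

Section 2 adapts the superadditivity argument of Peres and Solomyak [15] and the local entropy averages of Hochman and Shmerkin [11] to controlled processes. The adaptive choice of signs in Section 3 is in the spirit of Santha and Vazirani [17], whose adversary biases every step of a random source. Here the controller may have no influence on the transitions at all.

We consider an MDP $(S,A,q,r)$ with finite state and action sets, transition probabilities $q_{ij}(a)$ and discount factor $0<\beta<1$. The available actions may depend on the state. The state and action at time $t$ are $X_t$ and $\Delta_t$, and $H_t=(X_0,\Delta_0,\dots,X_t)$ is the history. Let $\Pi$ be the set of randomized history-dependent policies and $\Pi_D$ the set of deterministic ones, both with pointwise convergence. The letter $\Gamma$ stands for either class. An initial distribution $\nu$ and a policy $\pi$ determine a measure $P^\nu_\pi$ on paths. We omit indices when they are clear.

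The model is *communicating* if every state can be reached from every other with positive probability under some policy. In that case we can *steer to* any state $j$ by always choosing an action that can decrease the graph distance to $j$. This rule is deterministic, and its hitting time has a geometric tail.

After an affine change of the rewards, we assume $0\le r\le1-\beta$. Put $\lambda=\log(1/\beta)$, with natural logarithms, and
$$Y_n=\sum_{t<n}\beta^tr(X_t,\Delta_t),\qquad Y=\lim_{n\to\infty}Y_n,\qquad K_n=\lfloor\beta^{-n}Y_n\rfloor .$$
Then $Y\in[0,1]$ and
$$0\le Y-Y_n\le\beta^n,\qquad 0\le Y-\beta^nK_n<2\beta^n,\qquad 0\le K_n\le\lfloor\beta^{-n}\rfloor-1. \tag{1}$$
Let $F^\nu_\pi$ be the distribution of $Y$, and let
$$\Phi(\nu)=\{F^\nu_\pi\mid\pi\in\Pi\},\qquad \Phi_D(\nu)=\{F^\nu_\pi\mid\pi\in\Pi_D\}.$$
In [20] the distribution of $-Y$ is used, which makes no difference here.

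For a finite measure $F$ on $\mathbb R$, the lower local dimension is
$$\underline d_F(x)=\liminf_{\rho\downarrow0}\frac{\log F([x-\rho,x+\rho])}{\log\rho}.$$
We say that $F$ *has dimension* $d$ if $\underline d_F=d$ holds $F$-a.e. The following facts will be used.

**Proposition 1.1** [6, 20, 1]

(i) *$\Pi$ and $\Pi_D$ are compact and metrizable. The probability of each finite history is continuous in $\pi$, and $F_\pi$ is weakly continuous in $\pi$.*

(ii) *Every $P_\pi$ is a mixture of measures $P_\sigma$ with $\sigma\in\Pi_D$. Every mixture of measures $P_\pi$ is the path measure of a policy.*

**Proposition 1.2** [13, Theorem 2.12], [8, Section 10.1]

(i) *If $G\ll F$, then $\underline d_G=\underline d_F$ holds $G$-a.e.*

(ii) *A probability measure has dimension $d$ if and only if it is carried by a Borel set of Hausdorff dimension $d$ and vanishes on all Borel sets of smaller dimension.*

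Given $\nu$ and $\pi$, define the random variable $D=\underline d_{F^\nu_\pi}(Y)$. Let $h$ be a history of length $n$ and positive probability that ends at $j$, and let $\pi^h$ be the continuation of $\pi$ after $h$. Given $H_n=h$, the distribution of $Y$ is the image of $F^j_{\pi^h}$ under $z\mapsto Y_n(h)+\beta^nz$, and it is absolutely continuous with respect to $F^\nu_\pi$. Affine maps preserve local dimensions, so Proposition 1.2(i) gives
$$P^\nu_\pi(D\in\cdot\mid H_n=h)=P^j_{\pi^h}(D\in\cdot). \tag{2}$$

Shannon entropy is denoted by $\mathrm{Ent}$ and mutual information by $\mathcal I$. Their standard properties can be found in [4].

Section 2 identifies the attainable dimensions, and Section 3 proves the lower bound. Section 4 treats total variation, optimal policies and examples.

## 2 Entropy and Dimension

In this section, we express the attainable dimensions through
$$e_n^-=\min_{i\in S}\min_{\pi\in\Pi}\mathrm{Ent}^i_\pi(K_n),\qquad e_n^+(\Gamma)=\min_{i\in S}\max_{\pi\in\Gamma}\mathrm{Ent}^i_\pi(K_n).$$
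By Proposition 1.1(ii) and concavity of entropy, $e_n^-$ is attained by a deterministic policy. To use a *maximal block of length $m$* means to follow for $m$ steps a policy in $\Gamma$ that maximizes $\mathrm{Ent}^j_\pi(K_m)$, where $j$ is the current state.

For fixed $\nu$ and $\pi$, write $F=F^\nu_\pi$ and $p_n(l)=P(K_n=l)$, and put
$$I_n=-\log p_n(K_n),\qquad B_n=[Y_n-\beta^n,Y_n+2\beta^n],\qquad U_n=-\log F(B_n).$$
The intervals $B_n$ decrease, so $0=U_0\le U_1\le\cdots$.

**Lemma 2.1** *Almost surely, $0\le I_n-U_n=o(n)$ and*
$$D=\liminf_n\frac{U_n}{n\lambda}=\liminf_n\frac{I_n}{n\lambda}. \tag{3}$$
*Consequently,*
$$ED\le\liminf_n\frac{\mathrm{Ent}(K_n)}{n\lambda}. \tag{4}$$

**Proof:** Mark the variables of a second path by primes. By (1), $K_n'=K_n$ implies $Y'\in B_n$, which in turn implies $|K'_n-K_n|\le2$. Thus
$$p_n(K_n)\le F(B_n)\le\sum_{|l-K_n|\le2}p_n(l).$$
This gives $U_n\le I_n$ and $E\exp(I_n-U_n)\le5$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $I_n-U_n\le2\log n$ for all large $n$.

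The inclusions $[Y-\beta^n,Y+\beta^n]\subset B_n\subset[Y-2\beta^n,Y+2\beta^n]$ now give (3). Since $EI_n=\mathrm{Ent}(K_n)$, Fatou's lemma gives (4). □

**Lemma 2.2** *Let $0=n_0<n_1<\cdots$ be integers with $m_k:=n_{k+1}-n_k=O(k^{1/4})$. Let $\eta_k$ be the entropy of the conditional distribution of*
$$Q_k=\lfloor\beta^{-n_{k+1}}(Y_{n_{k+1}}-Y_{n_k})\rfloor$$
*given $H_{n_k}$. There is a martingale $(M_k)$ with $M_0=0$ such that, almost surely, $M_k=o(k)$ and*
$$U_{n_k}-U_{n_j}\ge\sum_{l=j}^{k-1}(\eta_l-\log5)+M_k-M_j\qquad(j\le k). \tag{5}$$
*In particular, almost surely,*
$$D\ge\liminf_k\frac1{n_k\lambda}\sum_{l<k}(\eta_l-\log5). \tag{6}$$

**Proof:** Fix $H_{n_k}$, and write $n=n_k$, $m=m_k$ and $N=\lfloor\beta^{-m}\rfloor$. For $0\le l<N$, put
$$C_l=B_n\cap\big(Y_n+\beta^{n+m}[l-1,l+3)\big),\qquad v_l=\frac{F(C_l)}{F(B_n)}+\frac1N .$$
Each point belongs to at most four of the sets $C_l$, so $\sum_lv_l\le5$. If $Q_k=l$, then $B_{n+m}\subset C_l$. Hence $Z_k=-\log v_{Q_k}$ satisfies
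$$U_{n+m}-U_n\ge Z_k,\qquad-\log2\le Z_k\le m\lambda .$$
Nonnegativity of relative entropy gives $E[Z_k\mid H_{n_k}]\ge\eta_k-\log5$. So (5) holds with
$$M_k=\sum_{l<k}\big(Z_l-E[Z_l\mid H_{n_l}]\big).$$
Since $\sum_{k\ge1}m_k^2/k^2<\infty$, the strong law for martingales yields $M_k=o(k)$.

Finally, $U_n$ is monotone and $n_{k+1}/n_k\to1$. So the first lower limit in (3) may be taken along $(n_k)$, and (6) follows. □

The variable $Q_k$ is $K_{m_k}$ for the process restarted at time $n_k$. Therefore $\eta_k\ge e^-_{m_k}$ always, and $\eta_k\ge e^+_{m_k}(\Gamma)$ when a maximal block is used.

**Lemma 2.3** *The limits*
$$d_-=\lim_n\frac{e_n^-}{n\lambda},\qquad d_+(\Gamma)=\lim_n\frac{e_n^+(\Gamma)}{n\lambda}$$
*exist, and $0\le d_-\le d_+(\Gamma)\le1$. If the model is communicating, then $d_-\le D\le d_+(\Gamma)$ almost surely, for every $\nu$ and every $\pi\in\Gamma$.*

**Proof:** Take $m_k=m$ in (5) and take expectations. Since $\mathrm{Ent}(K_n)\ge EU_n$, we obtain
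$$e_n^-\ge\lfloor n/m\rfloor(e_m^--\log5).$$
Repeating maximal blocks gives the same inequality for $e^+(\Gamma)$. Letting $n\to\infty$ and then $m\to\infty$ proves that both limits exist. They are at most 1 by (1). The bound $D\ge d_-$ follows from (6) with $m_k=m$, on letting $m\to\infty$.

Suppose that $\pi\in\Gamma$ and $P_\pi(D>d)>0$ for some $d>d_+(\Gamma)$. By Lévy's zero-one law, some history $h$ of positive probability satisfies
$$p:=P_\pi(D>d\mid h)>d_+(\Gamma)/d.$$
Steer to the last state of $h$ and then follow $\pi^h$. This policy belongs to $\Gamma$, and by (2) it has $ED\ge pd$ from every initial state. Then (4) gives $d_+(\Gamma)\ge pd$, a contradiction. □

For fixed $\nu$, define
$$O_k=\{\pi\in\Pi\mid\mathrm{Ent}^\nu_\pi(K_n)<(d_-+1/k)n\lambda\text{ for some }n\ge k\},\qquad O=\bigcap_{k\ge1}O_k .$$

**Lemma 2.4** *Let the model be communicating. Then $O\cap\Gamma$ is a dense $G_\delta$ subset of $\Gamma$, and $F_\pi^\nu$ has dimension $d_-$ for every $\pi\in O$.*

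**Proof:** Each $O_k$ is open by Proposition 1.1(i). To prove density, fix $\pi\in\Gamma$ and $T\ge0$. Given $n$, let the state $j$ and the deterministic policy $\sigma$ attain $e_n^-$. Follow $\pi$ for $T$ steps, steer to $j$, and follow $\sigma$ from the arrival time $\tau$.

The time $\tau$ has a geometric tail, and there are at most $(|S||A|)^{t+1}$ histories of length $t$. So $\mathrm{Ent}(H_\tau)\le C$, with $C$ independent of $n$.

Let $K_n'$ be the variable $K_n$ of the process restarted at $\tau$. By (1), the pair $(H_\tau,K'_n)$ locates $Y$ in an interval of length $2\beta^n$. It therefore leaves at most five values for $K_n$, and
$$\mathrm{Ent}(K_n)\le C+e_n^-+\log5 .$$
For large $n$ the new policy lies in $O_k\cap\Gamma$. Since $T$ is arbitrary, this set is dense in $\Gamma$, and Baire's theorem applies.

For $\pi\in O$, (4) gives $ED\le d_-$. As $D\ge d_-$ almost surely, equality holds almost surely. □

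We can now describe all attainable dimensions.

**Theorem 2.1** *Let the model be communicating, let $\nu$ be any initial distribution, and let $\Gamma$ be $\Pi$ or $\Pi_D$. There is a $\pi\in\Gamma$ for which $F^\nu_\pi$ has dimension $d$ if and only if*
$$d_-\le d\le d_+(\Gamma).$$

**Proof:** Necessity is Lemma 2.3, and $d_-$ is attained by Lemma 2.4. To attain $d_+(\Gamma)$, use maximal blocks of lengths $m_k=\lceil(k+1)^{1/4}\rceil$. Then (6) gives $D\ge d_+(\Gamma)$, and Lemma 2.3 gives equality.

Let $d_-<d<d_+(\Gamma)$. Choose $m$ with $e_m^+(\Gamma)-\log5\ge dm\lambda$. Applying Lemma 2.4 to each initial state, choose $\sigma\in\Pi_D$ such that every $F^j_\sigma$ has dimension $d_-$.

We construct $\pi$ recursively in blocks of length $m$. The decision rules before time $km$ determine $p_{km}$, so $I_{km}$ is then a known function of $H_{km}$. Call block $k$ *crowded* if
$$I_{km}\le dkm\lambda .$$
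In a crowded block, $\pi$ uses a maximal block. During each run of consecutive uncrowded blocks, it follows $\sigma$, started afresh at the beginning of the run. This defines a policy in $\Gamma$.

We first show that $D\ge d$. Given $k$, let $j\le k$ be the last index with $I_{jm}\ge djm\lambda$. It exists because $I_0=0$. The blocks strictly between $j$ and $k$ are crowded. Applying (5) to these blocks and using the monotonicity of $U_n$, we get
$$U_{km}\ge(k-1)dm\lambda-\max_{l\le k}(I_{lm}-U_{lm})-2\max_{l\le k}|M_l| .$$
The last two terms are $o(k)$ almost surely. So $D\ge d$ almost surely, by (3).

If infinitely many blocks are crowded, then (3) also gives $D\le d$. Suppose that, with positive probability, only finitely many are crowded. Then there is a history $h$, ending at a state $j$, such that the following event $\mathcal E$ has positive probability: $h$ occurs, and an infinite uncrowded run starts at its end.

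Along $\mathcal E$ the policy agrees with $\sigma$ after $h$. So the nonzero measure $G=P(\mathcal E\cap\{Y\in\cdot\})$ is bounded above both by $F_\pi$ and by an affine image of $F^j_\sigma$. Proposition 1.2(i) gives $\underline d_{F_\pi}=\underline d_G=d_-$ at $G$-almost every point. This contradicts $D\ge d$. Hence $D=d$ almost surely. □

## 3 Rigidity and Singularity

In this section, we write $d_+=d_+(\Pi)$ and bound $d_+-d_-$ from below. For distributions on $[0,1]$, the Wasserstein distance is
$$W(F,G)=\int_0^1|F([0,b])-G([0,b])|\,db .$$
Put
$$w(i)=\max_{F,G\in\Phi(i)}W(F,G),\qquad w=\min_{i\in S}w(i).$$
Since $W$ is jointly convex and weakly continuous, Proposition 1.1 shows that $w(i)$ is attained by two deterministic policies. We denote them by $\sigma_i^{+}$ and $\sigma_i^{-}$. By changing a policy only after the history $(i,a,j)$, we see that
$$q_{ij}(a)>0\ \text{ and }\ w(j)>0\quad\text{imply}\quad w(i)>0. \tag{7}$$

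The model is called *rigid* if $w(i)=0$ for all $i$. Then every $\Phi(\nu)$ is a single point. By (7), a communicating model that is not rigid has $w>0$, and none of its sets $\Phi(\nu)$ is a single point.

We need a test function that detects a change in the remaining reward, whatever reward has already been collected. For $0\le u<2$, let $f_u(x)=1$ if $\lfloor x+u\rfloor$ is even, and let $f_u(x)=0$ otherwise.

**Lemma 3.1** *For distributions $F,G$ on $[0,1]$ and real numbers $x,y$,*
$$\frac12\int_0^2\Big|\int f_u(y+z)\,(F-G)(dz)\Big|\,du=W(F,G), \tag{8}$$
$$\frac12\int_0^2|f_u(x)-f_u(y)|\,du\le|x-y|. \tag{9}$$

**Proof:** Let $u$ be uniform on $[0,2)$. Almost surely, $z\mapsto f_u(y+z)$ has exactly one jump in $[0,1]$. The jump has size one, and its position $b$ is uniform on $(0,1)$. The inner integral in (8) equals $\pm(F-G)([0,b))$, which proves (8). The probability of a jump of $f_u$ between $x$ and $y$ is at most $|x-y|$, which proves (9). □

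The next lemma shows that the controller can transmit information at a positive rate through the single number $Y$.

**Lemma 3.2** *Let $L$ be the least integer with $\beta^L\le1/4$. For every $N\ge1$,*
$$e^+_{NL}(\Pi)-e^-_{NL}\ge Nw^2/8-1 .$$

**Proof:** Let $\xi_0,\xi_1,\dots$ be independent fair signs. At each time $kL$, follow $\sigma^{\xi_k}_{X_{kL}}$ for $L$ steps. By Proposition 1.1(ii), the resulting state-action process is that of a policy. Put $n=NL$, and start at a state attaining the minimum in $e_n^+(\Pi)$. Then
$$\mathrm{Ent}(K_n)\le e_n^+(\Pi). \tag{10}$$

First we estimate the influence of each sign. Let $G_i^\pm$ be the distribution of $Y$ when this process starts at $i$ with $\xi_0=\pm1$, and let $\delta(i)=W(G_i^+,G_i^-)$. The distributions $G_i^\pm$ and $F^i_{\sigma_i^\pm}$ come from the same first $L$ decision rules, and both continuation distributions lie in $\Phi(X_L)$. Convexity and scaling of $W$ give
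$$W\big(G_i^\pm,F^i_{\sigma_i^\pm}\big)\le\beta^LE^i_{\sigma_i^\pm}w(X_L).$$
Put $a_k=Ew(X_{kL})\in[w,1]$. The triangle inequality gives
$$E\delta(X_{kL})\ge a_k-2\beta^La_{k+1}\ge a_k-a_{k+1}/2,$$
and hence
$$\sum_{k<N}E\delta(X_{kL})\ge(Nw-1)/2. \tag{11}$$

Next we detect this influence from $K_n$. Let $\mathcal F_k$ be generated by $H_{kL}$ and $\xi_0,\dots,\xi_{k-1}$. Given $\mathcal F_k$ and $\xi_k=\pm1$, the variable $\beta^{-kL}(Y-Y_{kL})$ has distribution $G^\pm_{X_{kL}}$. So (8) gives
$$\frac12\int_0^2E\Big|E\big[\xi_kf_u(\beta^{-kL}Y)\mid\mathcal F_k\big]\Big|\,du=\frac12E\delta(X_{kL}).$$
By (1) and (9), replacing $Y$ by $\beta^nK_n$ changes the left side by at most $2\cdot4^{k-N}$. Thus for each $k<N$ there is a number $u_k$ such that
$$T_k=f_{u_k}(\beta^{n-kL}K_n),\qquad R_k=E[\xi_kT_k\mid\mathcal F_k],\qquad c_k=E|R_k|$$
satisfy $c_k\ge\frac12E\delta(X_{kL})-2\cdot4^{k-N}$. By (11),
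$$\sum_{k<N}c_k\ge\frac{Nw-1}4-\frac23\ge\frac{Nw}4-1. \tag{12}$$

Now we relabel the signs. Let $s_k=1$ if $R_k\ge0$ and $s_k=-1$ otherwise, and put $\omega_k=s_k\xi_k$. Since $s_k$ is $\mathcal F_k$-measurable, $\omega_k$ is a fair sign independent of $\mathcal F_k$. So $\omega=(\omega_0,\dots,\omega_{N-1})$ has independent coordinates. Moreover, $E[\omega_kT_k]=c_k$.

The variable $T_k$ is a $\{0,1\}$-valued function of $K_n$. Hence the distribution of $K_n$ given either value of $\omega_k$ is at total variation distance at least $c_k$ from its unconditional distribution. Pinsker's inequality gives $\mathcal I(\omega_k;K_n)\ge2c_k^2$. By independence of the $\omega_k$ and (12),
$$\mathcal I(\omega;K_n)\ge\sum_{k<N}\mathcal I(\omega_k;K_n)\ge\frac2N\Big(\sum_{k<N}c_k\Big)^2\ge\frac{Nw^2}8-1. \tag{13}$$

Finally, we check that conditioning on $\omega$ produces a policy. Fix $v\in\{-1,1\}^N$. The equations $\xi_k=v_ks_k$ determine each $\xi_k$ recursively as a function of $H_{kL}$. They therefore define a deterministic policy $\pi_v$ up to time $n$. Multiplying the coin and transition probabilities along a history gives
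$$P(\omega=v,\ H_n=h)=2^{-N}P_{\pi_v}(H_n=h).$$
Thus $\mathrm{Ent}(K_n\mid\omega)\ge e_n^-$. Together with (10) and (13), this proves the lemma. □

**Theorem 3.1** *For every communicating model with $0\le r\le1-\beta$,*
$$d_+-d_-\ge\frac{w^2}{8\log(4/\beta)}. \tag{14}$$
*In particular, all policies give distributions of the same dimension if and only if they all give the same distribution.*

**Proof:** Divide the inequality of Lemma 3.2 by $NL\lambda$ and let $N\to\infty$. The choice of $L$ gives $L\lambda\le\log(4/\beta)$, and (14) follows.

If the model is not rigid, then $w>0$, so Theorem 2.1 supplies distributions of different dimensions. If it is rigid, its only distribution has dimension $d_-=d_+$ by the same theorem. □

**Corollary 3.1** *Let the model be communicating and not rigid, and let $\nu$ be any initial distribution.*

(i) *For all $\pi$ in a dense $G_\delta$ subset of $\Pi_D$, and likewise of $\Pi$, the distribution $F_\pi$ has dimension $d_-\le1-w^2/(8\log(4/\beta))<1$. In particular, it is singular with respect to Lebesgue measure.*

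(ii) *$\Phi(\nu)$ contains a continuum of mutually singular distributions.*

(iii) *For every $\pi\in\Pi$, there are policies $\pi^n\to\pi$ and a Borel set $B$ such that $F_\pi(B)=1$ and $F_{\pi^n}(B)=0$ for all $n$.*

**Proof:** Part (i) follows from Lemma 2.4, (14) and Proposition 1.2(ii).

Distributions of different dimensions are mutually singular, by Proposition 1.2(i) applied to their minimum. With Theorems 2.1 and 3.1, this proves (ii).

For (iii), choose $d\in[d_-,d_+]$ with $P_\pi(D=d)=0$, which is possible because the interval is uncountable. Let $\pi^n$ follow $\pi$ for $n$ steps and then a policy giving dimension $d$ from the current state. By (2), $F_{\pi^n}$ has dimension $d$. Proposition 1.2(i) shows that it is singular with respect to $F_\pi$. Intersecting the separating sets gives $B$. □

The bound can also be stated in terms of risk. By [16],
$$\mathrm{CVaR}_\gamma(Y)=\min_b\{b+(1-\gamma)^{-1}E(-Y-b)^+\},$$
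so CVaR is $(1-\gamma)^{-1}$-Lipschitz for $W$. Suppose that the best and worst values of $\mathrm{CVaR}_\gamma$ differ by at least $\kappa$ from every initial state. Then $w\ge(1-\gamma)\kappa$ in (14).

**Example 3.1** The exponent 2 in (14) cannot be lowered. Let $\beta=1/2$, $S=\{0,1\}$, $A=\{-1,1\}$, $r(i,a)=i/2$ and $q_{i1}(a)=1/2+a\varepsilon$, where $0<\varepsilon<1/2$.

Every attainable distribution lies stochastically between those of the two constant policies, whose means differ by $\varepsilon$. Hence $w=\varepsilon$.

The binary digits of $K_n$ are $X_0,\dots,X_{n-1}$. The chain rule for entropy gives $d_+=1$ and $d_-=h_2(1/2+\varepsilon)$, where $h_2$ is the binary entropy in bits. Since $h_2(p)\ge4p(1-p)$, we obtain
$$w^2/17\le d_+-d_-\le4w^2 .$$

## 4 Further Results

In this section, we first drop the assumption that the model is communicating.

An *end component* is a nonempty set of states, with a nonempty set of actions at each of them, that is closed under these actions and forms a communicating model. It is *reachable* if some policy enters it from $\nu$ with positive probability. Under every policy, the state-action pairs that occur infinitely often almost surely form an end component [5].

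Below, $w(i)$ refers to the full model, whereas rigidity of an end component refers to the restricted model. We write $\|F-G\|=\sup_B|F(B)-G(B)|$ for the total variation distance.

**Theorem 4.1** *Consider any finite discounted MDP and any $\nu$.*

(i) *The map $\pi\mapsto F^\nu_\pi$ is continuous in total variation if and only if $\Phi(\nu)$ is compact in total variation. Both hold if and only if $w(i)=0$ at every state of every reachable end component.*

(ii) *$\Phi(\nu)$ is separable in total variation if and only if all its members are absolutely continuous with respect to one probability measure. Both hold if and only if every reachable end component is rigid.*

*The same criteria apply to $\Pi_D$ and $\Phi_D(\nu)$.*

**Proof:** (i) Continuity implies compactness because the set of policies is compact. Conversely, on a set that is compact in total variation, that topology agrees with the weaker Hausdorff topology of weak convergence. So compactness implies continuity by Proposition 1.1(i).

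Suppose that all reachable end components lie in $S_0=\{i\mid w(i)=0\}$. By (7), the process cannot leave $S_0$. Hence $P_\pi(X_n\notin S_0)\to0$ for every $\pi$. The continuation distribution from a state of $S_0$ does not depend on the policy, so
$$\|F_\pi-F_{\pi'}\|\le\sum_h|P_\pi(H_n=h)-P_{\pi'}(H_n=h)|+P_\pi(X_n\notin S_0).$$
Letting $\pi'\to\pi$ and then $n\to\infty$ proves continuity.

Suppose instead that a reachable end component contains a state outside $S_0$. By (7), all its states are outside $S_0$. Some $\pi\in\Pi_D$ enters it with positive probability and then stays in it. So $E_\pi w(X_n)\ge c>0$ for all large $n$. By (8), for each such $n$ there is a $u$ with
$$E_\pi\Big|\int f_u(\beta^{-n}Y_n+z)\,\big(F^{X_n}_{\sigma^+_{X_n}}-F^{X_n}_{\sigma^-_{X_n}}\big)(dz)\Big|\ge c .$$
Define two policies that agree with $\pi$ before time $n$. After each history of length $n$, the first follows whichever of $\sigma^\pm_{X_n}$ gives the larger integral of $f_u(\beta^{-n}Y_n+\cdot)$, and the second follows the other. Their expectations of $f_u(\beta^{-n}Y)$ differ by at least $c$. Both are deterministic and converge to $\pi$ as $n\to\infty$. So continuity fails, even on $\Pi_D$.

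(ii) A separable family is dominated by a mixture, with positive weights, of a countable dense subfamily. A family dominated by $\mu$ is separable because $L^1(\mu)$ is. By Proposition 1.1(ii), $\mu$ dominates $\Phi_D(\nu)$ if and only if it dominates $\Phi(\nu)$.

Suppose that every reachable end component $C$ is rigid. For a history $h$ of length $n$ ending in $C$, take the unique distribution of the restricted model from the last state of $h$. Let $\mu_{C,h}$ be its image under $z\mapsto Y_n(h)+\beta^nz$.

Under any policy, consider the event that $h$ occurs and only pairs of $C$ are used afterwards. The distribution of $Y$ restricted to this event is at most $\mu_{C,h}$. Indeed, conditioning each later decision rule on the actions of $C$ (choosing arbitrarily when they have probability zero) can only increase the probability of a finite path inside $C$. These countably many events cover almost all paths. So a mixture of all the $\mu_{C,h}$ with positive weights dominates $\Phi(\nu)$.

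Suppose instead that some reachable end component is not rigid. Fix a history leading to it with positive probability, and continue with the policies of Corollary 3.1(ii) for the restricted model. A measure $\mu$ dominating $\Phi(\nu)$ would dominate a continuum of mutually singular probability measures. This contradicts the separability of $L^1(\mu)$. □

Next we show that the lowest dimension is also typical of optimal policies for continuous utilities.

**Theorem 4.2** *Let the model be communicating and fix $\nu$. For all $g$ in a dense $G_\delta$ subset of $C[0,1]$, every policy maximizing $E_\pi g(Y)$ has a reward distribution of dimension $d_-$.*

**Proof:** Let $\mathcal G_k$ be the set of $g$ all of whose maximizers lie in $O_k$. It is open, because $\Pi\setminus O_k$ is compact and $E_\pi g(Y)$ is jointly continuous in $\pi$ and $g$. By Baire's theorem and Lemma 2.4, it suffices to prove that $\mathcal G_k$ is dense.

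Fix $g$, $\eta>0$ and $0<\varepsilon<1/(4k)$. Choose $\pi'\in O$ whose value for $g$ is within $\eta\varepsilon$ of the maximum. Under $\pi'$, put $V_n=I_n/(n\lambda)$. By (3) and bounded convergence, $E(d_--V_n)^+\to0$. Also $\liminf EV_n\le d_-$, since $\pi'\in O$. Hence $V_n\to d_-$ in probability along a subsequence. So there are arbitrarily large $n$ for which $\Lambda=\{l\mid p_n(l)\ge\beta^{n(d_-+\varepsilon)}\}$ satisfies
$$P_{\pi'}(K_n\in\Lambda)\ge1-\varepsilon,\qquad\log|\Lambda|\le(d_-+\varepsilon)n\lambda .$$

Take a continuous $\psi$ with $0\le\psi\le1$ that equals 1 on $\bigcup_{l\in\Lambda}\beta^n[l,l+2]$ and vanishes outside $\bigcup_{l\in\Lambda}\beta^n(l-1,l+3)$. Let $\pi$ be any maximizer for $g+\eta\psi$. Comparison with $\pi'$ gives $E_\pi\psi(Y)\ge1-2\varepsilon$. By (1), $K_n$ is then within distance 2 of $\Lambda$ with probability at least $1-2\varepsilon$. Therefore
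$$\mathrm{Ent}_\pi(K_n)\le\log2+\log(5|\Lambda|)+2\varepsilon n\lambda\le\log10+(d_-+3\varepsilon)n\lambda .$$
For large $n$ this gives $g+\eta\psi\in\mathcal G_k$. □

The last two examples show that finite-memory policies may give no sign of this singularity. Such a policy uses a finite memory, with time-independent rules for updating it and for choosing actions.

**Example 4.1** Let $S=A=\{0,1\}$, $q_{ij}(a)=1/2$, $\beta=4/5$ and
$$r(i,a)=\frac{Ni+a}{5(N+1)},$$
where $N$ is a positive integer with $N\equiv2\pmod5$. The actions can change $Y$ by at most $w=1/(N+1)$, which is arbitrarily small. We claim that every finite-memory policy, randomized or not, gives dimension 1.

We use the following case of [12, Theorem 1.1]. Suppose that, for some $c>0$ and all $n$, distinct state-action words of length $n$ have values of $Y_n$ at least $c^n$ apart. Then a stationary ergodic state-action process of entropy rate $h$ gives a distribution of dimension $\min\{1,h/\lambda\}$.

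Here the four digits $Ni+a$ are distinct modulo 5. Take two words whose last difference is at position $t$, and multiply the difference of their values by $5^{t+1}(N+1)$. The result is an integer not divisible by 5. So their values of $Y_n$ differ by at least $5^{-n}/(N+1)$, and the hypothesis holds.

Under a finite-memory policy, the memory, state and action form a finite Markov chain. On each recurrent class, the stationary state-action process is ergodic. Its entropy rate is at least $\log2>\lambda$, because the states are fair coin tosses. So it gives dimension 1. By Proposition 1.2(i), the same holds from each point of the class. The distribution $F_\pi$ is a countable mixture of affine images of these distributions, which proves the claim.

It follows that $d_+(\Pi_D)=1$, while $d_-<1$ by Theorem 3.1. Deterministic policies thus attain every dimension in $[d_-,1]$, and every dimension below 1 requires infinite memory. By Theorem 4.2, for a generic continuous utility no finite-memory policy is optimal.

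**Example 4.2** Fix integers $k\ge0$ and $m>3^{2k+3}$. Let $|S|=m$, $|A|=2$, $q_{ij}(a)=1/m$ and $\beta=1/3$, and fix $\nu$. We claim that, for Lebesgue-almost every $r$, all deterministic finite-memory policies give densities of class $C^k$. The argument is the standard one for projections of measures; see [14].

There are countably many such policies, so it suffices to treat one. Write $Y=\langle r,V\rangle$, where $V(i,a)=\sum_t3^{-t}1\{X_t=i,\Delta_t=a\}$. If two independent paths first differ at time $T$, then $|V-V'|\ge3^{-T}/2$. Also $P(T\ge t)\le m^{1-t}$. Averaging the Fourier transform over a standard Gaussian vector $r$ gives
$$E_r\int|\theta|^{2k+2}|\widehat F_\pi(\theta)|^2d\theta=E\int|\theta|^{2k+2}e^{-\theta^2|V-V'|^2/2}d\theta=C_k\,E|V-V'|^{-(2k+3)}<\infty,$$
where $C_k$ depends only on $k$. By the Cauchy–Schwarz inequality, $|\theta|^k\widehat F_\pi(\theta)$ is integrable for almost every $r$. This proves the claim.

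For almost every $r$ the model is also not rigid. So a generic deterministic policy has a singular distribution, by Corollary 3.1.

## 5 Concluding Remarks

The weak continuity and compactness in [20] extend to total variation exactly when, under every policy, the process almost surely reaches states where decisions no longer affect the reward distribution. In a communicating model, any influence of the policy produces a whole interval of dimensions and destroys setwise continuity everywhere.

Our notion of dimension uses the lower local dimension. We have not shown that each value is attained by an exact dimensional distribution. Theorem 4.2 concerns generic continuous utilities and does not assert that CVaR-optimal distributions are singular. Finally, the gap (14) uses randomized policies: with deterministic transitions, $d_+(\Pi_D)=d_-=0$. It remains open to characterize the models with $d_-<d_+(\Pi_D)$.
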